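\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Multiple Testing Corrections of Optimal Order for Local Moran and Getis--Ord Permutation Tests with application to Planar Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local indicators of spatial association are tested at every vertex of a graph and often at several neighbourhood radii. Kashlak and Yuan gave analytic bounds for the individual permutation p-values, motivated by the tiny cutoffs that the Bonferroni correction requires. We determine, up to a constant factor, how large a common cutoff can be once such bounds are improved all the way to the exact p-values. Consider local Moran or Getis--Ord tests at all $n$ vertices and all radii $k\le K$, on neighbourhoods of at most $n/2$ vertices. Require the family-wise error to be at most a fixed $\varepsilon\le1/2$ whenever the data are exchangeable. For large $n$, the largest cutoff that is valid on every planar graph has order $\varepsilon/(n\min\{K,\log n\log\log n\})$. Over all graphs, the order is $\varepsilon/(n\min\{K,\log^2n\})$. The planar lower bound on the error comes from an explicit subgraph of the square lattice with Gaussian data. The matching upper bounds need no moment or tail assumption, although their constants are large.
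\end{abstract}

\tableofcontents

\section{Introduction}

An analyst searching an electoral map for clusters knows neither where they are nor how wide they are. She tests each district against its neighbours, then against everything within two steps, then three, and so on. With $n$ districts and $K$ radii, the Bonferroni correction divides her significance level by $nK$, which can be of order $n^2$. Yet the neighbourhoods overlap heavily. How many tests has she really performed? We show that, for local Moran and Getis--Ord statistics on neighbourhoods covering at most half of a planar map, the worst-case answer has order
$$
  n\min\{K,\ \log n\log\log n\}.
$$

This multiplicity is the motivation of \citet{KY}. They observe that correcting over districts and over $k$-nearest-neighbour weight matrices makes simulation expensive, and they replace each simulated permutation p-value by an analytic bound. The resulting procedure could be improved by tightening the bounds or by relaxing the correction. Tightening can at best reach the exact p-values. We grant that improvement in full and find the limit of the second one.

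That Bonferroni can be conservative for overlapping neighbourhoods was noted by \citet{Anselin} and \citet{OrdGetis}. Precise results are known for Gaussian noise in regular geometries. The effective number of tests has order $n\log n$ for intervals \citep{SV} and for cubes in a lattice with $n$ sites \citep{Kabluchko}, and \citet{MS} treat nested two sample tests through a Brownian approximation. For permutation calibration, \citet{Walther} and \citet{ACTW} obtain first-order detection boundaries, which do not see logarithmic factors in the number of tests. \citet{WP} explain why such lower-order terms matter, and apply Bonferroni to a thinned family of intervals. On a given data set one can also simulate the smallest p-value \citep{WY}, at the computational cost that \citet{KY} set out to avoid. We know of no earlier result giving the order of the correction over planar graphs, even for Gaussian data, or for exact permutation p-values under arbitrary exchangeable data.

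Our main example shows that the lattice rate $n\log n$ fails for planar maps by a factor of $\log\log n$. Our upper bound shows that no planar map and no exchangeable data can be worse by more than a constant. Section~\ref{sec:methods} defines the tests, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:maps} describes the extremal graphs. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methods for testing many neighbourhoods}
\label{sec:methods}

\subsection{Local statistics}

Let $\cG$ be a graph on $[n]=\{1,\ldots,n\}$ with $n\ge4$, graph distance $d$, and real measurements $y_1,\ldots,y_n$. We do not require $\cG$ to be connected. Row $i$ of the $k$-nearest-neighbour weight matrix of \citet{KY} is the indicator of
$$
  N_{i,k}=\{j: 1\le d(i,j)\le k\},\qquad m_{i,k}=|N_{i,k}|.
$$
The corresponding local gamma index is $\gamma_{i,k}=\sum_{j\in N_{i,k}}\lambda(y_i,y_j)$, where the proximity function $\lambda$ may also depend on the unordered sample. Up to scaling, $\lambda=(y_i-\bar y)(y_j-\bar y)$ gives local Moran's $I$ and $\lambda=(y_i-y_j)^2$ gives local Geary's $C$. We call the case $\lambda(y_i,y_j)=y_j$ the \emph{sum statistic}.

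\subsection{Exact permutation p-values}

Let $\pi$ be a uniformly random permutation of $[n]$ that fixes $i$. Write $\gamma_{i,k}(\pi)=\sum_{j\in N_{i,k}}\lambda(y_i,y_{\pi(j)})$, and let $\mu$ be its mean given the data. With probabilities taken over $\pi$ alone, define
\begin{gather*}
  p^+_{i,k}=\PP_\pi(\gamma_{i,k}(\pi)\ge\gamma_{i,k}),\qquad
  p^-_{i,k}=\PP_\pi(\gamma_{i,k}(\pi)\le\gamma_{i,k}),\qquad
  p_{i,k}=\min\{p^+_{i,k},p^-_{i,k}\},\\
  \bar p_{i,k}=\PP_\pi(|\gamma_{i,k}(\pi)-\mu|\ge|\gamma_{i,k}-\mu|).
\end{gather*}
The two-sided tail defining $\bar p_{i,k}$ is the one studied by \citet{KY}, and $p_{i,k}\le\bar p_{i,k}$ always holds. We prove upper bounds on the error for $p$ and lower bounds for $\bar p$, so each result holds for both.

Given $y_i$ and the unordered sample, Moran's $I$ and the Getis--Ord $G$ and $G^*$ are affine functions of the sum statistic. They have the same $p$ and $\bar p$ as the sum statistic unless the slope vanishes, in which case both p-values equal one. Our results for the sum statistic therefore apply to all three.

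The null hypothesis is that $(y_1,\ldots,y_n)$ is exchangeable, and family-wise error always refers to this global null. We keep the low-connectivity condition of \citet{KY}.

\begin{condition}[Admissible tests]
\label{cond:adm}
The test $(i,k)$ is performed only if $1\le m_{i,k}\le n/2$.
\end{condition}

All minima below are over admissible tests. We write $P_K$ and $\bar P_K$ for the minima of $p_{i,k}$ and $\bar p_{i,k}$ over all $i$ and all $k\le K$, allowing $K=\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Theory}
\label{sec:theory}

\subsection{Lower bounds on the family-wise error}

\begin{theorem}[Extremal graphs]
\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $K\ge1$, for the sum statistic with independent standard Gaussian data.
\begin{enumerate}
\item[(a)] Some connected $n$-vertex subgraph of $\mathbb{Z}^2$ of maximum degree three satisfies, for all $\alpha\in[n^{-4/3},1]$,
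$$
  \PP(\bar P_K\le\alpha)\ge\min\left\{\tfrac34,\ c\,\alpha n\min\{K,\log n\log\log n\}\right\}.
$$
\item[(b)] Some $n$-vertex graph of maximum degree three, not necessarily planar or connected, satisfies the same bound with $\log^2n$ in place of $\log n\log\log n$.
\end{enumerate}
\end{theorem}

\subsection{Distribution-free upper bounds}

The first upper bound concerns all radii at one vertex. It covers every local gamma index, including Geary's.

\begin{theorem}[Any graph]
\label{thm:vertex}
For every graph, every $\lambda$, every exchangeable law, every vertex $i$, and every $\alpha\in(0,1)$,
$$
  \PP\left(\min_kp_{i,k}\le\alpha\right)\le C\alpha\log(e/\alpha)\log n
$$
with $C$ absolute. Consequently, $\PP(P_\infty\le\alpha)\le C\alpha n\log(e/\alpha)\log n$.
\end{theorem}

The second also exploits overlap between different centres. Planar graphs satisfy its hypothesis with $t=5$.

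\begin{theorem}[Excluded minor]
\label{thm:minor}
Suppose that $\cG$ has no complete minor on $t$ vertices. Take the sum statistic, any exchangeable law, and $\alpha\in(0,1)$, and put $L=\log(n/\alpha)$. For every integer $s\ge1$,
\begin{equation}
\label{eqn:scale}
  \PP\left(p_{i,k}\le\alpha\text{ for some admissible }(i,k)\text{ with }s\le m_{i,k}<2s\right)
  \le C_t\,\alpha n\min\left\{s,\ L,\ \frac{L^{11(t+1)}}{s}\right\}.
\end{equation}
Furthermore, $\PP(P_\infty\le\alpha)\le C_t\,\alpha nL\log L$. The constant $C_t$ depends only on $t$.
\end{theorem}

\begin{remark}[The iterated logarithm]
In Equation~\ref{eqn:scale}, each doubling of the neighbourhood size costs at most order $nL$ tests. The cost decays geometrically below size $L$ and above a power of $L$, which leaves of order $\log L$ doublings. The graph of Theorem~\ref{thm:lower}(a) incurs the full cost at that many doublings simultaneously.
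\end{remark}

\subsection{The optimal cutoff}

Combining the three theorems with the Bonferroni bound $\PP(P_K\le\alpha)\le2\alpha nK$ gives the following.

\begin{corollary}[Moran and Getis--Ord statistics]
\label{cor:cutoff}
Let $n$ be sufficiently large, $K\ge1$, and $n^{-1/4}\le\varepsilon\le1/2$. For the sum statistic under Condition~\ref{cond:adm}, let $\alpha^*$ be the supremum of those $\alpha$ for which $\PP(\bar P_K\le\alpha)\le\varepsilon$ on every $n$-vertex planar graph and under every exchangeable law. Then
$$
  \frac{c\,\varepsilon}{n\min\{K,\log n\log\log n\}}\le\alpha^*\le\frac{C\varepsilon}{n\min\{K,\log n\log\log n\}}
$$
with absolute constants. If all $n$-vertex graphs are allowed, the same holds with $\log^2n$ in place of $\log n\log\log n$.
\end{corollary}

Over planar maps, the Bonferroni cutoff $\varepsilon/(nK)$ thus has the optimal order exactly when $K=O(\log n\log\log n)$. Beyond that point, all further radii together cost only a constant factor.

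\begin{remark}[Analytic p-values]
Any formula that bounds $\bar p_{i,k}$ from above may be used with the smaller cutoff in Corollary~\ref{cor:cutoff}, with no simulation. Conversely, take any procedure with family-wise error at most $\varepsilon$ on all planar maps, however it is computed. It cannot always reject the tests whose exact p-values fall below the larger cutoff.
\end{remark}

\section{Extremal Maps}
\label{sec:maps}

At levels near $1/n$, two Gaussian tests seldom reject together once their neighbourhoods differ in a fraction well above $1/\log n$ of their vertices. We therefore want a graph in which moving the centre or the radius by one step changes about a $1/\log n$ fraction of the neighbourhood, over as many scales as possible.

\subsection{A planar map}
\label{sec:planar}

Let $\ell$ be a large multiple of four, $J=\lfloor\frac14\log_2\ell\rfloor$, and $Y=4^J\le\sqrt\ell$. For $0\le j\le J$, a \emph{level-$j$ interval} is a subset $\{a4^j,\ldots,(a+1)4^j-1\}$ of $\{0,\ldots,Y-1\}$, with $a$ an integer. A \emph{tile} is the union of the following straight paths in $\mathbb{Z}^2$, with no other edges.
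\begin{itemize}
\item \emph{Level-$j$ posts}, for $0\le j<J$. For each endpoint $x$ of a level-$j$ interval, take the vertical paths $\{x\}\times[j\ell,(j+1)\ell]$ and $\{x\}\times[-(j+1)\ell,-j\ell]$. The two level-$0$ posts in column $x$ form its \emph{stem} $\{x\}\times[-\ell,\ell]$.
\item \emph{Level-$j$ bars}, for $1\le j\le J$. For each level-$j$ interval $I$, take the horizontal paths $I\times\{j\ell\}$ and $I\times\{-j\ell\}$.
\end{itemize}
A tile has at most $5Y\ell$ vertices. Place as many tiles side by side as $n$ vertices allow, join consecutive top bars by an edge, and use any remaining vertices to prolong the last top bar. The result is a connected subgraph of $\mathbb{Z}^2$ of maximum degree three.

A suitable ball centred on a stem enters of order $4^j$ other stems from both ends and stops part of the way along each. The stopping points, on stems to the left and to the right, determine both coordinates of the centre and the radius. A unit change in any of these three parameters thus changes a fraction of order $1/\ell$ of the ball.

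\subsection{A graph of large girth}
\label{sec:girth}

For every sufficiently large even $n_1$, there is a cubic graph on $n_1$ vertices with girth at least $\frac12\log n_1$ \citep{ES}. Let $n_1$ be the largest even integer not exceeding $n/(6\ell)$. Replace each edge by a path of length $4\ell$, and add isolated vertices to reach $n$. Balls in this graph roughly double in size every $4\ell$ steps, and for $\ell$ near $\log n$ they do so for of order $\log n$ doublings.

\section{Discussion and Future Extensions}

Our results determine orders of magnitude. The constants and the exponent $11(t+1)$ have not been optimized, and they are far too large to improve on Bonferroni for a map with a few hundred districts. Practical constants would be valuable, particularly in Theorem~\ref{thm:vertex}.

Theorem~\ref{thm:minor} uses the fact that all centres sum the same values $y_j$. For Geary's statistic the summands change with the centre. There we have only Theorem~\ref{thm:vertex}, and the correct order on planar maps remains open. We have also not treated neighbourhoods with more than $n/2$ vertices, or error control when part of the map is not null.

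\appendix

\section{Proofs}
\label{sec:proofs}

In the first two subsections, $x_1\ge\cdots\ge x_n$ is an arbitrary real population, $\sigma$ is a uniformly random permutation, and $X_j=x_{\sigma(j)}$. We write $S_B=\sum_{j\in B}X_j$ and $S_m=S_{[m]}$. Thresholds $q_m$ may equal $+\infty$. We use two standard facts.
\begin{enumerate}
\item[(F1)] A sum sampled without replacement is dominated in convex order by the corresponding sum sampled with replacement \citep[Theorem 4]{Hoeffding}. The Chernoff, Hoeffding, and Bernstein bounds therefore apply to it.
\item[(F2)] The vector $(X_j)$ is negatively associated \citep{JP}. Let $f_1,\ldots,f_R$ be $[0,1]$-valued functions of disjoint blocks of its coordinates, all nondecreasing or all nonincreasing, each with mean at least $\theta$. Chernoff's argument then gives $\PP(\sum_rf_r\le\theta R/2)\le e^{-\theta R/8}$.
\end{enumerate}

\subsection{Single Vertex Proofs}

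The next lemma adapts L\'evy's median argument to a boundary of which only the marginal crossing probabilities are known.

\begin{lemma}
\label{lem:nested}
Let $s\ge1$ be an integer, let $\mathcal{M}$ be a set of integers in $[s,2s)\cap[1,2n/3]$, and let $\alpha\in(0,1)$. If $\PP(S_m\ge q_m)\le\alpha$ for each $m\in\mathcal{M}$, then
$$
  \PP(S_m\ge q_m\text{ for some }m\in\mathcal{M})\le C\alpha\min\{s,\log(e/\alpha)\}.
$$
\end{lemma}

\begin{proof}
Assume that $\mathcal{M}$ is nonempty, and put $R=\lceil16\log(e/\alpha)\rceil$. If $s<6R$, the union bound suffices. Otherwise, let $w=\lfloor s/(6R)\rfloor$, so that $s/w\le12R$ and $Rw\le s/6\le n/9$. Let $\mu_j$ be a median of $S_j$.

We first claim that
\begin{equation}
\label{eqn:delete}
  \PP(S_{m+j}\ge q_m+\mu_j)\le5\alpha\qquad\text{for }m\in\mathcal{M},\ 1\le j\le w.
\end{equation}
Fix $R$ disjoint blocks of size $j$ in $[m+j]$. By (F2), outside an event of probability $e^{-R/16}\le\alpha$, more than $R/4$ of them have sum at most $\mu_j$. If also $S_{m+j}\ge q_m+\mu_j$, deleting any one of these leaves an $m$-set with sum at least $q_m$. The expected number of blocks whose deletion has this effect is at most $R\alpha$, so Markov's inequality gives Equation~\ref{eqn:delete}.

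Let $q'_M=\min\{q_m+\mu_{M-m}:m\in\mathcal{M},\,1\le M-m\le w\}$, which is defined for at most $2s$ values of $M$. Let $V$ count those $M$ with $S_M\ge q'_M$. By Equation~\ref{eqn:delete}, $\EE V\le10s\alpha$.

Let $\tau$ be the first $m\in\mathcal{M}$ with $S_m\ge q_m$, or $\infty$ if there is none, and define
$$
  f(z_1,\ldots,z_w)=w^{-1}\#\{j\le w:z_1+\cdots+z_j\ge\mu_j\}.
$$
When $\tau<\infty$, we have $V\ge wf(X_{\tau+1},\ldots,X_{\tau+w})$. Let $F$ be the average of $f$ over the last $R$ consecutive blocks of length $w$ in $(X_1,\ldots,X_n)$. As $f$ is nondecreasing with mean at least $1/2$, (F2) gives $\PP(F\le1/4)\le\alpha$. These blocks lie beyond position $8n/9$. On the event $\tau=m$, the coordinates after $m$ are exchangeable given $X_1,\ldots,X_m$. Hence
$$
  \frac{10s\alpha}{w}\ge\EE[f(X_{\tau+1},\ldots,X_{\tau+w});\,\tau<\infty]
  =\EE[F;\,\tau<\infty]\ge\frac{\PP(\tau<\infty)-\alpha}{4}.
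$$
Thus $\PP(\tau<\infty)\le(1+480R)\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
Condition on $y_i$ and on the unordered sample, and list the other vertices by increasing distance from $i$. The values $\lambda(y_i,y_j)$ then form a uniformly random ordering of a population of size $n-1$. The statistic $\gamma_{i,k}$ is its partial sum of length $m=m_{i,k}\le n/2\le2(n-1)/3$. Let $q_m$ be the least attainable value of that sum whose upper tail probability is at most $\alpha$, or $+\infty$ if there is none. Then $p^+_{i,k}\le\alpha$ exactly when $\gamma_{i,k}\ge q_m$. Applying Lemma~\ref{lem:nested} to $\lambda$ and to $-\lambda$ gives, conditionally,
\begin{equation}
\label{eqn:onescale}
  \PP(p_{i,k}\le\alpha\text{ for some admissible }k\text{ with }s\le m_{i,k}<2s)\le C\alpha\min\{s,\log(e/\alpha)\}.
\end{equation}
Summing over the powers of two $s\le n/2$ finishes the proof.
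\end{proof}

\subsection{Excluded Minor Proofs}

The \emph{trace} of a set $B$ on a set $Q$ is $B\cap Q$. The following count combines known arguments. The minor construction goes back to \citet{CEV} and \citet{BT}. The sampling and degeneracy steps are those of \citet[Lemma 4]{Bousquet}, in the manner of \citet{CS}. The final use of the Sauer--Shelah lemma follows \citet{BPR}. See \citet{BC} for a dual count in planar graphs.

\begin{lemma}
\label{lem:traces}
Suppose that $\cG$ has no complete minor on $t$ vertices. For every nonempty $Q\subseteq[n]$ and every $\kappa\ge1$, the sets $N_{i,k}$ have at most $C_t|Q|\kappa^t$ distinct traces on $Q$ of size at most $\kappa$.
\end{lemma}

\begin{proof}
We first count traces of the full balls $\{j:d(i,j)\le k\}$, for an integer $\kappa\ge2$. Let $D_\kappa(Q)$ be the graph on $Q$ that joins two points if they lie in a common trace of size at most $\kappa$.

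Assign each vertex at finite distance from $Q$ to its nearest point of $Q$, breaking ties by a fixed order. Each resulting cell is connected, because it contains every shortest path from any of its vertices to its point of $Q$. Suppose the ball with centre $i$ and radius $k$ has trace $\{a,b\}$. If $u$ lies on a shortest path from $i$ to $a$, and $z\in Q\setminus\{a,b\}$, then $d(u,z)>k-d(i,u)\ge d(u,a)$. The same holds with $b$ in place of $a$. So some walk from $a$ to $b$ stays within their two cells, and these cells are adjacent. Thus $D_2(Q)$ is a minor of $\cG$. It therefore has at most $c_t|Q|$ edges \citep{Mader}. It is also never complete on $t$ vertices, so the balls have VC dimension at most $t-1$.

Form $Q'$ by keeping each point of $Q$ independently with probability $1/\kappa$. An edge of $D_\kappa(Q)$ is an edge of $D_2(Q')$ with probability at least $\kappa^{-2}(1-1/\kappa)^{\kappa-2}\ge1/(e\kappa^2)$. Taking expectations, $D_\kappa(Q)$ has at most $ec_t\kappa|Q|$ edges. The subgraph induced on any $Q''\subseteq Q$ is contained in $D_\kappa(Q'')$ and obeys the corresponding bound. Hence $Q$ can be ordered so that each point has at most $2ec_t\kappa$ later neighbours.

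A nonempty trace of size at most $\kappa$ is contained in the set formed by its first point and that point's later neighbours. By the Sauer--Shelah lemma, there are at most $(2ec_t\kappa+2)^{t-1}$ traces on such a set. Balls thus have at most $C_t|Q|\kappa^{t-1}$ traces of size at most $\kappa$. Finally, a trace of $N_{i,k}$ of size at most $\kappa$ arises from a ball trace of size at most $\kappa+1$ by deleting at most one point. This costs a further factor of at most $\kappa+2$.
\end{proof}

Next we show that a threshold can be lowered slightly at a constant cost in probability. This is a permutation relative of the local Chernoff inequalities of \citet{DL} and \citet{KK}.

\begin{lemma}
\label{lem:shift}
Let $\tilde x_1,\ldots,\tilde x_n$ have mean zero and mean square $v$, with $|\tilde x_a|\le b$ and $|\tilde x_a-\tilde x_{a'}|\le|x_a-x_{a'}|$ for all $a,a'$. Let $L\ge1$ and $R=\lceil2^{13}L\rceil$. Suppose the positive integers $w,m$ satisfy $Rw\le m\le n/2$ and $b^2\le wv$. Then, with $\Delta=\frac12\sqrt{wv}$, for every $q$,
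$$
  \PP(S_m\ge q-\Delta)\le2^{22}\,\PP(S_m\ge q)+2e^{-L}.
$$
\end{lemma}

\begin{proof}
We may assume that $v>0$. Write $\tilde X_j=\tilde x_{\sigma(j)}$, $U_j=(\tilde X_j-\tilde X_{w+j})^2$, and $U=\sum_{j\le w}U_j$. Then $\EE U\ge2wv$ and $U_j\le4b^2\le2\EE U$. As the terms are nonnegative, for $j\ne j'$ we have
$$
  \EE U_jU_{j'}\le\frac{n(n-1)}{(n-2)(n-3)}(\EE U_1)^2\le6(\EE U_1)^2 .
$$
So $\EE U^2\le8(\EE U)^2$, and the Paley--Zygmund inequality gives $\PP(U\ge wv)\ge1/32$.

Let $Z=S_w$ and $Z'=S_{2w}-S_w$. Given the unordered pairs $\{\sigma(j),\sigma(w+j)\}$, the difference $Z-Z'$ is a Rademacher sum with variance at least $U$ and kurtosis at most three. By Paley--Zygmund and symmetry, it is at least $\frac12\sqrt U$ with conditional probability at least $3/32$. Therefore $\PP(Z-Z'\ge\Delta)\ge3\theta$, where $\theta=2^{-10}$.

Let $\mu_+$ be the largest number with $\PP(Z\ge\mu_+)\ge\theta$, and let $\mu_-$ be the smallest with $\PP(Z\le\mu_-)\ge\theta$. Since $Z'$ has the law of $Z$, we have $\PP(Z-Z'>\mu_+-\mu_-)\le2\theta$. This forces $\mu_+-\mu_-\ge\Delta$.

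Fix $R$ disjoint blocks of size $w$ inside $[m]$ and $R$ more outside it. By (F2), except with probability $2e^{-L}$, at least $\theta R/2$ inside blocks have sum at most $\mu_-$ and at least $\theta R/2$ outside blocks have sum at least $\mu_+$. Consider the $R^2$ sets obtained from $[m]$ by exchanging one inside block for one outside block. If also $S_m\ge q-\Delta$, at least $\theta^2R^2/4$ of them have sum at least $q$. The expected number with sum at least $q$ is $R^2\PP(S_m\ge q)$, and Markov's inequality completes the proof.
\end{proof}

The main step groups sets by their traces on a random sample that contains the positions of all extreme observations. Taking this sample much larger than the set of extremes follows the double sampling idea of \citet{Devroye}.

\begin{lemma}
\label{lem:family}
Let $\cF$ be a family of at most $n^2$ subsets of $[n]$ with sizes in $[s,2s)\cap[1,n/2]$. Suppose that on every nonempty $Q$, for every $\kappa\ge1$, it has at most $c_0|Q|\kappa^t$ traces of size at most $\kappa$. Suppose that $\PP(S_m\ge q_m)\le\beta$ for all $m$, and let $L\ge\max\{1,\log n,\log(1/\beta)\}$. Then
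$$
  \PP(S_B\ge q_{|B|}\text{ for some }B\in\cF)\le C\beta\,\frac ns\,L^{11(t+1)},
$$
where $C$ depends only on $c_0$ and $t$.
\end{lemma}

\begin{proof}
If $s<L^{11}$, use the union bound and $|\cF|\le c_0n(2s)^t$. If $L$ is bounded then so is $n$, and the union bound again suffices. So assume that $L$ is large and $L^{11}\le s\le n/2$. Put
$$
  h=2\lceil nL^4/s\rceil,\qquad M=\lceil nL^{10}/s\rceil,\qquad\eta=L^{-4},\qquad\phi_B=|B|/n .
$$
Then $h\le M\le n$ and $h\le\eta n$. For $B\in\cF$, we have $2L^4\le\phi_Bh\le5L^4$ and $L^{10}\le\phi_BM\le2L^{10}+1$.

\emph{Step 1: clipping.} Call the first $h/2$ and the last $h/2$ indices of the population \emph{extreme}. Let $\tilde x$ be $x$ clipped to the interval $[x_{n-h/2+1},x_{h/2}]$. After shifting the population, and the $q_m$ with it, we may assume that $\tilde x$ has mean zero. Let $v$ be its mean square and $b=\max_a|\tilde x_a|$. At least $h/2$ indices attain this maximum, so
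$$
  b^2\le2nv/h\le sv/L^4 .
$$
Take $R$ as in Lemma~\ref{lem:shift} and $w=\lfloor s/R\rfloor\ge cs/L$. That lemma applies, with $\Delta\ge c\sqrt{sv/L}$, and gives
\begin{equation}
\label{eqn:lowered}
  \PP(S_B\ge q_{|B|}-\Delta)\le C\beta\qquad\text{for each }B\in\cF.
\end{equation}

\emph{Step 2: a random sample.} Let $H=\{j:\sigma(j)\text{ is extreme}\}$. Form $Q$ by adding to $H$ a uniformly random set of $M-h$ other positions. Then $Q$ is a uniform $M$-subset of $[n]$. Given $Q$, the set $H$ is a uniform $h$-subset of $Q$. Given $H$, the permutation $\sigma$ is independent of $Q$. Except with probability at most $e^{-L}\le\beta$, the following hold for all $B,B'\in\cF$.
\begin{enumerate}
\item[(i)] $\big||B\cap Q|-\phi_BM\big|\le\eta\phi_BM$.
\item[(ii)] If $|B\triangle B'|>s/L^8$, then $Q$ meets $B\triangle B'$.
\item[(iii)] $|B\cap H|\le2\phi_Bh$.
\item[(iv)] If $|B\triangle B'|\le s/L^8$, then $|\sum_{j\in B\setminus B'}\tilde x_{\sigma(j)}|\le\Delta/2$.
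\end{enumerate}
Indeed, for fixed $B$ and $B'$, (F1) bounds the failure probabilities of (i), (ii), and (iii) by $2e^{-L^2/3}$, $e^{-L^2}$, and $e^{-2L^4/3}$. Statement (iv) is trivial if $v=0$. Otherwise, Bernstein's inequality bounds its failure probability by
$$
  2\exp\left(-c\min\left\{\frac{\Delta^2L^8}{sv},\frac\Delta b\right\}\right)\le2\exp(-cL^{3/2}).
$$
There are at most $n^4\le e^{4L}$ pairs, so the claim follows for large $L$.

\emph{Step 3: representatives.} Fix $Q$ satisfying (i) and (ii). Group the members of $\cF$ by their traces on $Q$, and choose from each group a representative $B'$ that minimizes $q_{|B'|}$. This choice depends on $Q$ alone. By (i), there are at most $c_0M(3L^{10})^t$ groups.

Suppose that (iii) and (iv) hold and that $S_B\ge q_{|B|}$, and let $B'$ represent $B$. The set $B\triangle B'$ misses $Q$. It therefore has at most $s/L^8$ elements, and none of its values was clipped. Applying (iv) twice gives
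\begin{equation}
\label{eqn:rep}
  S_{B'}\ge q_{|B'|}-\Delta\qquad\text{and}\qquad|B'\cap H|\le2\phi_{B'}h .
\end{equation}

\emph{Step 4: removing the conditioning.} Fix a representative $B'$, and write $m=|B'|$, $\phi=m/n$, and $m'=|B'\cap Q|$. Given $H$, the probability that a fixed $m$-set has sum at least $q_m-\Delta$ depends only on the size $k$ of its intersection with $H$. Call this probability $g(k)$. The hypergeometric probabilities for $h$ draws are
$$
  f_{n,m}(k)=\binom hk\prod_{j=0}^{k-1}\frac{m-j}{n-j}\prod_{j=0}^{h-k-1}\left(1-\frac{m-k}{n-k-j}\right).
$$
Equation~\ref{eqn:lowered} says that $\sum_kf_{n,m}(k)g(k)\le C\beta$. The conditional probability of the event in Equation~\ref{eqn:rep}, given $Q$, is $\sum_{k\le2\phi h}f_{M,m'}(k)g(k)$.

Take $k\le2\phi h$ with $f_{M,m'}(k)>0$, and note that $k\le10L^4\le\eta\phi M\le\eta m$. For $f_{M,m'}(k)$, the factors in the two products are at most $\phi(1+\eta)$ and $1-\phi(1-2\eta)$, respectively. For $f_{n,m}(k)$, they are at least $\phi(1-\eta)$ and $1-m/(n-h)\ge1-\phi(1+2\eta)$. Since $\phi\le1/2$,
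$$
  \frac{f_{M,m'}(k)}{f_{n,m}(k)}\le\exp(3\eta k+12\eta\phi h)\le e^{90}.
$$
So the event in Equation~\ref{eqn:rep} has conditional probability at most $C\beta$. Summing over representatives and averaging over $Q$, the probability in the lemma is at most $\beta+C\beta c_0M(3L^{10})^t$, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
The first two bounds in Equation~\ref{eqn:scale} follow by summing Equation~\ref{eqn:onescale} over $i$. For the third, we may assume $s\le n/2$. It suffices to treat $p^+$, as negating the data handles $p^-$. Condition on the unordered sample, and write $y_j=x_{\sigma(j)}$ with $\sigma$ uniform. We must account for the fact that the reference population at vertex $i$ omits $x_{\sigma(i)}$.

Let $A=\lceil6L\rceil$ and $m\le n/2$. Let $T$ be a uniform $m$-subset of $[n]$, and let $E$ be the event $\sum_{j\in T}x_j\ge q$. We claim that for $a>A$,
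\begin{equation}
\label{eqn:transfer}
  \PP(E\mid a\notin T)\le\alpha\quad\text{implies}\quad\PP(E)\le10\alpha .
\end{equation}
If the premise holds and $\PP(E)>10\alpha$, then $\PP(a\in T\mid E)>0.9$. Replacing $a$ by a smaller index not in $T$ preserves $E$, so $\PP(a'\in T\mid E)>0.9$ for every $a'\le A$. Markov's inequality, applied to $|[A]\setminus T|$, gives $\PP(|T\cap[A]|\ge0.8A\mid E)\ge1/2$. On the other hand, (F1) gives $\PP(|T\cap[A]|\ge0.8A)\le e^{-0.18A}\le\alpha$. Hence $\PP(E)\le2\alpha$, a contradiction.

Let $q_m$ be the least attainable value of $S_m$ whose upper tail probability is at most $10\alpha$, or $+\infty$ if there is none. By Equation~\ref{eqn:transfer}, if $\sigma(i)>A$ and $p^+_{i,k}\le\alpha$, then $B=N_{i,k}$ satisfies $S_B\ge q_{|B|}$. There are at most $n^2$ distinct neighbourhoods. By Lemmas~\ref{lem:traces} and~\ref{lem:family}, such centres contribute at most $C_t\alpha(n/s)L^{11(t+1)}$. For the remaining centres, apply Equation~\ref{eqn:onescale} conditionally on $\sigma(i)$. They contribute at most
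$$
  \sum_{i=1}^n\PP(\sigma(i)\le A)\,C\alpha L\le C\alpha L^2 .
$$
This proves Equation~\ref{eqn:scale}.

Finally, sum Equation~\ref{eqn:scale} over powers of two. The scales $s\le L$ contribute $O(\alpha nL)$, and the scales $s>L^{11(t+1)}$ contribute $O(\alpha n)$. Each of the $O(\log L)$ scales in between contributes $O(\alpha nL)$. All implied constants depend only on $t$.
\end{proof}

\subsection{Lower Bound Proofs}

The data are now independent standard Gaussians, and we use the sum statistic. For tests $a=(i,k)$ and $a'$, let $\delta(a,a')=\min\{1,|N_a\triangle N_{a'}|/|N_a|\}$. We need one consequence of hypercontractivity \citep{Nelson}. If $Z,Z'$ are jointly Gaussian, each standard, with correlation $r\in[0,1]$, then
\begin{equation}
\label{eqn:nelson}
  \PP(|Z|\ge u,\ |Z'|\ge u)\le\PP(|Z|\ge u)^{2/(1+r)}.
\end{equation}

\begin{lemma}
\label{lem:second}
Fix $C_1$. Let $\cA$ be a set of at least $n^{2/3}$ tests with $3\le|N_a|\le n^{1/20}$. Suppose that for every $a\in\cA$,
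\begin{equation}
\label{eqn:sep}
  \sum_{a'\in\cA:\ N_{a'}\cap N_a\ne\emptyset}n^{-\delta(a,a')/16}\le C_1 .
\end{equation}
Then $\PP(\min_{a\in\cA}\bar p_a\le\alpha)\ge\min\{3/4,c|\cA|\alpha\}$ for all large $n$ and all $\alpha\in[n^{-4/3},1]$. Both $c$ and the threshold for $n$ depend only on $C_1$.
\end{lemma}

\begin{proof}
For large $n$, the claimed bound already equals $3/4$ at $\alpha=n^{-1/2}$. By monotonicity, we may assume that $\alpha\le n^{-1/2}$. Put $\beta=\alpha/100$ and define $u$ by $\PP(|Z|\ge u)=\beta$, so that $u^2$ has order $\log n$.

Fix $a=(i,k)$, and let $m=|N_a|$ and $Z_a=m^{-1/2}\sum_{j\in N_a}y_j$. Define $Z^*$ in the same way from an independent uniform $m$-subset $N^*$ of $[n]\setminus\{i\}$. Let $g_a=\PP(|Z^*|\ge u\mid y)$, and let $\bar y_{-i}$ be the mean of the data without $y_i$. Consider the event
$$
  E_a=\left\{|Z_a|\ge u+u^{-2},\quad2\sqrt m\,|\bar y_{-i}|\le u^{-2},\quad g_a\le\alpha\right\}.
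$$
On $E_a$, the inequality $|Z^*-\sqrt m\,\bar y_{-i}|\ge|Z_a-\sqrt m\,\bar y_{-i}|$ implies $|Z^*|\ge u$. Hence $\bar p_a\le g_a\le\alpha$ on $E_a$.

The first requirement in $E_a$ has probability $(1-o(1))\beta$. The second fails with probability $o(\beta)$, because $\sqrt m\,\bar y_{-i}$ is centred Gaussian with variance at most $n^{-0.9}$. For the third, condition on $N^*$ and use Equation~\ref{eqn:nelson}, the bound $2/(1+r)\ge2-2r$, and (F1):
$$
  \EE[g_a;\,|Z_a|\ge u]\le\beta^2\,\EE\beta^{-2|N_a\cap N^*|/m}
  \le\beta^2\exp\left(\frac{m^2\beta^{-2/m}}{n-1}\right)=(1+o(1))\beta^2 .
$$
The last step holds because $m^2\beta^{-2/m}\le Cn^{1/10+8/9}=o(n)$. Markov's inequality gives $\PP(|Z_a|\ge u,\,g_a>\alpha)\le(0.01+o(1))\beta$. Thus $\PP(E_a)\ge0.98\beta$ for large $n$.

If $N_a$ and $N_{a'}$ are disjoint, then $\PP(E_a\cap E_{a'})\le\beta^2$. In general, the correlation $r$ of $Z_a$ and $Z_{a'}$ satisfies
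$$
  r^2=\frac{|N_a\cap N_{a'}|^2}{|N_a||N_{a'}|}\le\frac{m-|N_a\setminus N_{a'}|}{m+|N_{a'}\setminus N_a|}\le1-\frac{\delta(a,a')}2 .
$$
So $1-r\ge\delta(a,a')/4$, and Equation~\ref{eqn:nelson} yields $\PP(E_a\cap E_{a'})\le\beta^{1+(1-r)/2}\le\beta n^{-\delta(a,a')/16}$. With $\xi=|\cA|\beta$, the Cauchy--Schwarz inequality now gives
$$
  \PP\Big(\bigcup_{a\in\cA}E_a\Big)\ge\frac{(0.98\,\xi)^2}{\xi^2+C_1\xi}\ge\min\{3/4,\ c\xi\}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $K_0$ be a large absolute constant. If $K<K_0$, take a ladder with $\lfloor n/2\rfloor$ rungs, with one rail prolonged by a vertex if $n$ is odd. The radius-one tests at every third interior vertex of one rail have disjoint neighbourhoods of size three. There are at least $cn$ of them, and Lemma~\ref{lem:second} applies.

Otherwise, use the map of Section~\ref{sec:planar}, with $\ell$ the largest multiple of four not exceeding $\min\{K/2,\log n\}$. As $K_0$ and $n$ are large, we have $J\ge3$ and $JY\le\ell/4$. Put
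$$
  j^*=\min\{\lfloor K/(2\ell)\rfloor,\lfloor(J-1)/2\rfloor\}\ge1,
  \qquad\text{so that}\qquad
  \ell j^*\ge c\min\{K,\log n\log\log n\}.
$$

\emph{Distances.} For columns $x,x'$ of one tile, let $j(x,x')$ be the least level of an interval containing both. A path between the two columns must reach a height of absolute value at least $j(x,x')\ell$, since lower bars stay within intervals of lower level. For points on distinct stems, this gives the lower bound in
\begin{equation}
\label{eqn:dist}
  d\big((x,z),(x',z')\big)=|x-x'|+2j(x,x')\ell-|z+z'| .
\end{equation}
For the upper bound, suppose by symmetry that $x<x'$ and $z+z'\ge0$. Climb the stem. At each level below $j(x,x')$, follow the bar to its right end and climb the post there. Then descend through the posts at the left ends of the intervals containing $x'$, moving right along each bar. This path has the stated length.

\emph{The tests.} In every tile, take the tests with centre $(x,z)$ and radius $2j\ell-\rho\le K$, for all integers satisfying
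$$
  1\le j\le j^*,\qquad|z|\le\ell/4,\qquad\ell/4\le\rho\le\ell/2,
$$
with $x$ in one of the two middle quarters of its level-$j$ interval $I$. Each tile has between $j^*Y\ell^2/16$ and $\ell^3$ tests, so $|\cA|\ge cn\ell j^*$. The neighbourhood $N$ of such a test reaches heights of absolute value at most $2j\ell<J\ell$. It therefore stays inside its tile.

By Equation~\ref{eqn:dist}, $N$ misses every stem whose column is outside $I$. If $x'$ is in one of the two outer quarters of $I$, the points of that stem missed by $N$ are those whose heights lie in the open interval
\begin{equation}
\label{eqn:gap}
  \big(-z-\rho-|x-x'|,\ -z+\rho+|x-x'|\big).
\end{equation}
This interval contains $0$, lies within $[-\ell,\ell]$, and has length at most $3\ell/2$. So $N$ contains at least $\ell/2$ points of each of these $2\cdot4^{j-1}$ stems.

\emph{Sizes.} Suppose that $N$ contains a point $(x',z')$ of a level-$i$ post. Then $i\le2j$ and
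$$
  2j\ell\ge2j(x,x')\ell-|z|-|z'|\ge(2j(x,x')-i-2)\ell ,
$$
so $j(x,x')\le j+1+i/2$. At most $2\cdot4^{j+1-i/2}$ endpoints $x'$ of level-$i$ intervals satisfy this, and each carries two level-$i$ posts. Summing over $i$ and adding the at most $2JY\le\ell$ bar vertices gives $|N|\le C4^j\ell$. In particular, $3\le|N|\le n^{1/20}$.

\emph{Separation.} Take two tests in one tile with the same $(j,I)$, whose parameters differ by $(\Delta x,\Delta z,\Delta\rho)$. Let $D\le\ell$ be the largest absolute value of these three differences. By Equation~\ref{eqn:gap}, the neighbourhoods differ in $2\max\{|\Delta z|,|\Delta\rho+\Delta x|\}$ points on each stem of the first quarter of $I$. They differ in $2\max\{|\Delta z|,|\Delta\rho-\Delta x|\}$ points on each stem of the last quarter. The symmetric difference therefore has at least $2\cdot4^{j-1}D$ points, and $\delta\ge cD/\ell\ge cD/\log n$.

Now take two tests in one tile with $(j,I)\ne(j',I')$, where $j'\le j$, and with neighbourhoods $N$ and $N'$. One of the outer quarters of $I$ is disjoint from $I'$. Hence $|N\setminus N'|\ge4^{j-1}\ell/2\ge c\max\{|N|,|N'|\}$, and $\delta\ge c$ in either order.

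The sum in Equation~\ref{eqn:sep} is thus at most
$$
  \sum_{\zeta\in\mathbb{Z}^3}e^{-c\|\zeta\|_\infty}+\ell^3n^{-c}\le C ,
$$
and Lemma~\ref{lem:second} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $K<5\log n$, part (a) suffices. Otherwise, use the graph of Section~\ref{sec:girth}, with $\ell$ the largest multiple of four not exceeding $\log n$. Put $j^*=\min\{\lfloor K/(5\ell)\rfloor,\lfloor c_*\log n\rfloor\}$ for a small absolute constant $c_*$. Below, an \emph{edge} is an edge of the cubic graph, and distances between edges are taken in its line graph. For $c_*$ small, the girth exceeds $20j^*$, so the distances below can be computed as in the infinite cubic tree.

For each edge $e$, each $1\le j\le j^*$, and all integers $|z|,|\rho|\le\ell/4$, take the test of radius $4j\ell+\rho\le K$ centred at signed distance $z$ from the midpoint of $e$. Then
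$$
  |\cA|\ge cn\ell j^*\ge cn\min\{K,\log^2n\}.
$$
Apart from its centre, the neighbourhood covers all edges at distance less than $j$ from $e$. It misses the interiors of all edges at distance more than $j$. Call the edges at distance exactly $j$ its \emph{frontier}. There are $2^j$ of them on each side of $e$, covered to length $2\ell+\rho+z$ on one side and $2\ell+\rho-z$ on the other. In particular, $3\le|N|\le C2^j\ell\le n^{1/20}$ for $c_*$ small.

Two tests with the same $(e,j)$ differ in at least $2^{j+1}\max\{|\Delta z|,|\Delta\rho|\}$ points. As in part (a), such tests contribute a bounded amount to Equation~\ref{eqn:sep}.

Suppose that $(e',j')\ne(e,j)$ and the neighbourhoods meet, so that $e$ and $e'$ are at some distance $d_0\le2j^*+1$. We claim that at least $2^{j-1}$ frontier edges of the first test are not in the frontier of the second. This is clear if $e'=e$. Otherwise, the $2^j$ frontier edges on the side of $e$ away from $e'$ are at distance $j+d_0$ from $e'$. On the other side, the $2^{j-1}$ frontier edges in the branch not containing $e'$ are at distance $j+d_0-1$ from $e'$. These two distances cannot both equal $j'$, which proves the claim. Each such edge contributes at least $\ell$ points to the symmetric difference. So $\delta\ge c'$ for an absolute constant $c'$ that does not depend on $c_*$.

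At most $C4^{j^*}j^*\ell^2$ tests have neighbourhoods meeting a given one. This is at most $n^{c'/16}$ when $c_*$ is small and $n$ is large. Hence Equation~\ref{eqn:sep} holds, and Lemma~\ref{lem:second} completes the proof.
\end{proof}

\end{document}
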